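# Smoothing and hypercontractivity of the Polya-Gamma Gibbs sampler for Bayesian logistic regression with a flat prior

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Markov operator $K$ of Polson, Scott and Windle's (2013) data augmentation algorithm for logistic regression with a flat prior, assuming only that the posterior is proper. We find all triples $(m,r,s)$ for which $K^m$ is bounded from $L^r$ to $L^s$. The answer is an explicit inequality that involves the data through a single number. When the inequality is strict, $K^m$ is nuclear from $L^r$ to $L^s$. The trace-class theorem of Choi and Román (2017) is the case $m=1$, $r=s=2$, with a one-way design. For $1<r\le s<\infty$, we also find the number of iterations after which the norm from $L^r$ to $L^s$ equals one, up to an additive constant that depends only on the data.

**AMS subject classifications:** Primary 60J22; secondary 47B10, 62F15.

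**Keywords and phrases:** Polya-Gamma distribution, data augmentation algorithm, hypercontractivity, Markov operator, nuclear operator, trace-class operator.

**Contents:** 1. Introduction. 2. The algorithm of Polson, Scott and Windle. 3. Main results. 4. Discussion. Appendix A. References.

## 1. Introduction

Let $Y_1,\dots,Y_N$ be independent binary responses, where the log odds of $\{Y_i=1\}$ are $x_i^T\beta$. The covariates $x_i\in\mathbb R^p$ are known and $\beta\in\mathbb R^p$ is not. Under a flat prior, data $y$ lead to the posterior density

$$\pi(\beta)=\frac1{c_y}\prod_{i=1}^N\frac{\exp(y_ix_i^T\beta)}{1+\exp(x_i^T\beta)},\tag{1}$$

provided that the normalizing constant $c_y$ is finite. We assume this throughout, and we suppress conditioning on $y$. A standard way to approximate expectations under (1) is the data augmentation (DA) algorithm of Polson, Scott and Windle (2013), abbreviated PS&W. Let $K$ be its Markov operator.

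Choi and Román (2017) proved that $K$ is trace-class in the one-way analysis of variance (ANOVA) model, and they asked about general designs. Being trace-class is a statement about $L^2(\pi)$ alone. In this article we determine, for every design, exactly how much integrability each power of $K$ gains on every space $L^r(\pi)$.

The answer depends only on a number $\rho\in[0,1)$ that measures how close the data are to being separated. For example, $K$ maps $L^r(\pi)$ boundedly into $L^s(\pi)$ if and only if

$$\Big(\rho+\frac{1-\rho}{r}\Big)^2+\Big(1-\frac{1-\rho}{s}\Big)^2\le 1+\rho^2.\tag{2}$$

When (2) is strict, $K$ is nuclear between these spaces. Nuclearity is the Banach space form of the trace-class property, and (2) is always strict at $r=s=2$.

We then prove a counterpart of Nelson's (1973) hypercontractivity theorem. Let $\lambda$ be the largest eigenvalue of $K$ on mean-zero functions, and put $\gamma=\max\{\rho,\lambda^2\}$. For fixed data, the least $m$ for which $K^m$ has norm one from $L^r(\pi)$ to $L^s(\pi)$ is

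$$\frac{\log\{(s-1)/(r-1)\}}{\log(1/\gamma)}+O(1),$$

uniformly in $1<r\le s<\infty$. In the one-way model, the $O(1)$ term is bounded in terms of the largest group size, whatever the number of groups. If in addition no group is exactly balanced, then $\gamma=\rho$. As a practical consequence of our bounds, when $\rho>0$ we find how the chi-square burn-in time grows with the distance of the starting point, up to an additive constant.

For the flat prior, the closest work since Choi and Román (2017) is that of Wang and Roy (2018). They used a drift condition to prove geometric ergodicity whenever the posterior is proper. More is known under proper normal priors. There the chain is uniformly ergodic (Choi and Hobert, 2013; Brown and Khare, 2026), its operator is trace-class (Chakraborty and Khare, 2019; Davis and Hobert, 2021), and polynomial mixing bounds are available (Lee and Zhang, 2024). Johndrow, Smith, Pillai and Dunson (2019) showed that imbalanced responses slow the algorithm down. We know of no earlier determination of its $L^r$ to $L^s$ mapping properties.

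Section 2 describes the algorithm and defines $\rho$. Section 3 states the results and proves the two theorems, and Section 4 discusses what is left open. The Appendix contains the proofs of one elementary lemma and the two corollaries.

## 2. The algorithm of Polson, Scott and Windle

Put $z_i=(1-2y_i)x_i$, and let $Z$ be the $N\times p$ matrix with rows $z_i^T$. Then $\pi(\beta)=c_y^{-1}\prod_i(1+e^{z_i^T\beta})^{-1}$.

**Proposition 1** (Chen and Shao, 2000). *The posterior is proper if and only if $Z$ has full column rank and $Z^Tb=0$ for some vector $b$ with strictly positive entries.*

Define

$$L(\beta)=\sum_{i=1}^N|z_i^T\beta|,\qquad S(\beta)=-\sum_{i=1}^Nz_i^T\beta,\qquad \rho=\max_{\beta\ne0}\frac{S(\beta)}{L(\beta)}.$$

Since $S$ is odd, $\rho\ge0$ and $|S|\le\rho L$. If $S(\beta)=L(\beta)$, then $Z\beta$ has no positive entry, and $b^TZ\beta=0$ forces $\beta=0$. Hence $\rho<1$.

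The number $\rho$ can be computed by linear programming. The ratio $(1+\rho)/(1-\rho)$ is the complexity measure that Munteanu, Schwiegelshohn, Sohler and Woodruff (2018) introduced in their work on coresets.

For $\zeta\ge0$, the $\mathrm{PG}(1,\zeta)$ distribution has density $\cosh(\zeta/2)e^{-\zeta^2x/2}g(x)$ on $\mathbb R_+=(0,\infty)$, where

$$g(x)=\sum_{l=0}^\infty(-1)^l\frac{2l+1}{\sqrt{2\pi x^3}}\,e^{-(2l+1)^2/(8x)}.$$

For $w\in\mathbb R_+^N$, let $\Sigma(w)=(\sum_iw_iz_iz_i^T)^{-1}$ and $\mu(w)=-\frac12\Sigma(w)\sum_iz_i$. The chain moves from $\beta^{(m)}=\beta$ as follows.

*Iteration $m+1$ of PS&W's algorithm:*

1. Generate independent $W_i\sim\mathrm{PG}(1,|z_i^T\beta|)$, $1\le i\le N$, and denote the result by $w$.
2. Generate $\beta^{(m+1)}\sim\mathrm N_p(\mu(w),\Sigma(w))$.

The two steps sample the conditionals $\pi(w\mid\beta)$ and $\pi(\beta\mid w)$ of a joint density whose $\beta$-marginal is (1). We write $\pi(w)$ for its other marginal. The chain is reversible, with the strictly positive transition density

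$$k(\beta\mid\beta')=\int_{\mathbb R_+^N}\pi(\beta\mid w)\,\pi(w\mid\beta')\,dw.$$

## 3. Main results

Let $L^r$ and $L^r_w$ be the real Lebesgue spaces of $\pi(\beta)\,d\beta$ and $\pi(w)\,dw$. Write $\|\cdot\|_{r\to s}$ for operator norms. Set

$$(Kf)(\beta')=\int f(\beta)k(\beta\mid\beta')\,d\beta,\qquad (Pf)(w)=\int f(\beta)\pi(\beta\mid w)\,d\beta.$$

As for any DA algorithm, $K=P^*P$ (Liu, Wong and Kong, 1994). Let $\lambda$ be the norm of $K$ on the mean-zero subspace $L^2_0$.

An operator between Banach spaces is *nuclear* if it is a sum of rank-one operators with summable norms. Nuclear operators are compact, and they remain nuclear after composition with bounded operators. On a Hilbert space they are exactly the trace-class operators.

For $\tau\in[0,1)$ and $\theta\in[0,1]$, put $\xi_\tau(\theta)=\tau+(1-\tau)\theta$ and

$$\varphi_\tau(\theta)=\theta-\frac{1-\tau}{1+\tau}\theta(1-\theta),\qquad T_\tau(\theta)=\frac{1-\sqrt{1+\tau^2-\xi_\tau(\theta)^2}}{1-\tau}.$$

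Since $\varphi_\tau=(\xi_\tau^2-\tau^2)/(1-\tau^2)$, the point $\theta'=T_\tau(\theta)$ satisfies

$$\xi_\tau(\theta)^2+\xi_\tau(1-\theta')^2=1+\tau^2,\qquad \varphi_\tau(\theta)+\varphi_\tau(1-\theta')=1.\tag{3}$$

The map $T_\tau$ is an increasing convex bijection of $[0,1]$, and $T_\tau(\theta)<\theta$ on $(0,1)$. We denote its $m$th iterate by $T_\tau^m$.

**Theorem 1.** *Assume that the posterior (1) is proper. Let $m\ge1$ and $1\le r,s\le\infty$.*

*(a) $K^m$ is bounded from $L^r$ to $L^s$ if and only if $1/s\ge T_\rho^m(1/r)$.*

*(b) If $1/s>T_\rho^m(1/r)$, then $K^m$ is nuclear from $L^r$ to $L^s$. In particular, $K$ is trace-class.*

*(c) For each $\tau\in[\rho,1)$ with $\tau>0$, there is a constant $D_\tau\ge1$, depending only on $\tau$ and the data, such that*

$$\|K^m\|_{r\to s}\le D_\tau^{1/r-1/s}\qquad\text{whenever }\ T_\tau^m(1/r)\le 1/s\le 1/r.$$

**Theorem 2.** *Assume that the posterior (1) is proper, and let $\gamma=\max\{\rho,\lambda^2\}$. Then $0<\gamma<1$. There is an integer $m_0$, depending only on the data, such that for all $m\ge0$ and $1<r\le s<\infty$,*

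$$\|K^m\|_{r\to s}=1\quad\Longrightarrow\quad\gamma^m\le\frac{r-1}{s-1}\quad\Longrightarrow\quad\|K^{m+m_0}\|_{r\to s}=1.$$

**Remark 1.** For $m=1$, the condition in Theorem 1(a) is (2). In particular, $K$ is bounded from $L^2$ to $L^s$ exactly when

$$s\le\frac{4+2\sqrt{3-2\rho+3\rho^2}}{1+3\rho}.$$

For a Gaussian autoregression with coefficient $\lambda$, Nelson's theorem says that the norm is one exactly when $\lambda^{2m}\le(r-1)/(s-1)$. Theorem 2 shows that, up to $m_0$ iterations, $\rho$ is the only additional obstruction for PS&W's chain.

In the one-way model, each $x_i$ is a coordinate vector. Suppose that group $j$ has $n_j$ observations, of which a proportion $\hat p_j$ equal one. By Proposition 1, the posterior is proper exactly when $0<\hat p_j<1$ for all $j$.

**Corollary 1.** *Consider the one-way model with a proper posterior, and let $\rho_j=|1-2\hat p_j|$. Then*

$$\rho=\max_j\rho_j,\qquad \lambda\le\max_j\Big\{\rho_j^2+\frac{1+3\rho_j^2}{2n_j}\Big\}.$$

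*If no $\hat p_j$ equals $1/2$, or if $\rho\ge1/16$, then $\gamma=\rho$. In all cases, $m_0$ can be chosen to depend only on $\max_jn_j$.*

Returning to general designs, let $k^m$ be the $m$-step transition density and put $\chi_m(\beta)=\|k^m(\cdot\mid\beta)/\pi-1\|_2$.

**Corollary 2.** *Assume that the posterior is proper and $\rho>0$. Fix the data and $\epsilon>0$. As $t\to\infty$,*

$$\min\Big\{m\ge1:\sup_{|\beta|\le t}\chi_m(\beta)\le\epsilon\Big\}=\frac{\log t}{\log(1/\rho)}+O(1).$$

Three lemmas are needed. Below, $c$ and $C$ are positive constants that may change from line to line, and $|w|_1=\sum_iw_i$. Define

$$A(w)=\sum_i\frac1{2w_i},\qquad B(\beta,w)=2\sum_iw_i(z_i^T\beta)^2,\qquad M(w)=B(\mu(w),w),$$

$$h(\beta)=\prod_i\big(1+e^{-|z_i^T\beta|}\big),\qquad a(w)=\prod_i(8\pi w_i^3)^{-1/2},$$

$$\eta(w)=\prod_i\prod_{l\ge1}(1-e^{-l/w_i})^3,\qquad\Delta(w)=\det(2\pi\Sigma(w))^{-1/2}.$$

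We also use the inverse Gaussian densities (Lévy densities when $\zeta=0$)

$$\iota_\delta(x;\zeta)=\Big(\frac{\delta}{8\pi x^3}\Big)^{1/2}\exp\Big\{-\frac{\delta(1-2\zeta x)^2}{8x}\Big\},\qquad x>0.$$

**Lemma 1.** *If the posterior is proper, then*

$$\begin{aligned}\pi(\beta)&=c_y^{-1}h^{-1}e^{-(L-S)/2},&\pi(w\mid\beta)&=h\,\eta\, a\,e^{-(A-2L+B)/4},\\ \pi(w)&=c_y^{-1}\eta\, a\,\Delta^{-1}e^{-(A-M)/4},\qquad&\pi(\beta\mid w)&=\Delta\, e^{-(B-2S+M)/4}.\end{aligned}$$

*Moreover, $L^2\le AB$ and $M\le\rho^2A$. Finally,*

$$1\le h\le2^N,\qquad\eta\le e^{3N-3|w|_1},\qquad\Delta\le C|w|_1^{p/2}.\tag{4}$$

**Remark 2.** Wang and Roy (2018) proved that $M\le cA$ for an unspecified $c<1$. Here the exact constant matters.

*Proof of Lemma 1.* Jacobi's identity (Hardy and Wright, 1979, Theorem 357) states that

$$\sum_{l\ge0}(-1)^l(2l+1)q^{l(l+1)/2}=\prod_{l\ge1}(1-q^l)^3,\qquad|q|<1.$$

With $q=e^{-1/x}$, it shows that the $\mathrm{PG}(1,\zeta)$ density is

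$$(1+e^{-\zeta})\,\iota_1(x;\zeta)\prod_{l\ge1}(1-e^{-l/x})^3.\tag{5}$$

This gives $\pi(w\mid\beta)$. The formula for $\pi(\beta)$ follows from $1+e^x=e^{(x+|x|)/2}(1+e^{-|x|})$. The formula for $\pi(\beta\mid w)$ follows from $B=2\beta^T\Sigma^{-1}\beta$ and $S=2\mu^T\Sigma^{-1}\beta$. Bayes' rule then gives $\pi(w)$.

The Cauchy–Schwarz inequality gives $L^2\le AB$. Hence $M=S(\mu)\le\rho L(\mu)\le\rho\sqrt{AM}$.

The bound on $\eta$ holds because $\sum_{l\ge1}e^{-l/x}\ge x-1$. The bound on $\Delta$ holds because $\Sigma^{-1}\preceq|w|_1\|Z\|^2I$. $\square$

The next lemma treats half an iteration. The proof of part (a) uses the off-diagonal form of Schur's test (see Okikiolu, 1970). The main point is to choose test densities that lose nothing in the exponent.

**Lemma 2.** *Assume that the posterior is proper, and let $0<\theta<1$.*

*(a) If $\tau\in[\rho,1)$ and $\psi=\varphi_\tau(\theta)$, then $P:L^{1/\theta}\to L_w^{1/\psi}$ is bounded. For $\tau>0$, its norm is at most $D_\tau^{\theta-\psi}$, where*

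$$D_\tau=16^Ne^{(2N+p)/\tau}\,c_y\sup_w\Delta(w)\eta(w)^{2\tau}\in[1,\infty).$$

*(b) If $\varphi_\rho(\theta)<\psi<1$, then $P:L^{1/\theta}\to L_w^{1/\psi}$ is nuclear.*

*Proof.* Multiplication by $\pi(\beta)^\theta$ and by $\pi(w)^\psi$ identifies the two spaces isometrically with the corresponding spaces for Lebesgue measure. Under this identification, $P$ has kernel

$$J(\beta,w)=\pi(w)^\psi\pi(\beta\mid w)\pi(\beta)^{-\theta}=c_y^{\theta-\psi}h^\theta(\eta a)^\psi\Delta^{1-\psi}e^{-Q_{\theta,\psi}/4},\tag{6}$$

where

$$Q_{\theta,\psi}=\psi(A-M)+B-2S+M-2\theta(L-S).$$

(a) Write $\varepsilon=\theta-\psi>0$. Suppose that there are nonnegative functions $q_1,q_2$ of $(\beta,w)$ such that

$$\int q_1\,dw\le1,\qquad\int q_2\,d\beta\le1,\qquad J\le R\,q_1^\psi q_2^{1-\theta}\tag{7}$$

for a constant $R$. Let $f\ge0$ satisfy $\int f^{1/\theta}d\beta=1$. Because $\psi+(1-\theta)+\varepsilon=1$, Hölder's inequality gives

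$$\int Jf\,d\beta\le R\int(q_1f^{1/\theta})^\psi q_2^{1-\theta}(f^{1/\theta})^\varepsilon d\beta\le R\Big(\int q_1f^{1/\theta}d\beta\Big)^\psi.$$

Raising this to the power $1/\psi$ and integrating over $w$ shows that the norm of $P$ is at most $R$. It therefore suffices to establish (7).

Write $\xi=\xi_\tau(\theta)$, and put

$$U=A-\frac{2L}\xi+\frac B{\xi^2}\ge0,\qquad q_0=2^{-N/2}a\,e^{-U/8}=\prod_i\iota_{1/2}\big(w_i;|z_i^T\beta|/\xi\big).$$

Thus $q_0$ is a probability density in $w$.

Suppose first that $\tau>0$. Put $\kappa=\tau/\xi$ and

$$V=\kappa B-2S+M/\kappa=\kappa B(\beta-\mu/\kappa,w)\ge0.$$

From $(1+\tau)\varepsilon=(1-\tau)\theta(1-\theta)$ we obtain

$$\psi=\theta\xi+\tau\varepsilon,\qquad 1=\frac\theta\xi+(1-\theta)\kappa,\qquad1-\psi=\frac{1-\theta}\kappa-\frac\varepsilon\tau.$$

These identities match the coefficients of $A$, $B$ and $M$ in the decomposition

$$Q_{\theta,\psi}=\theta\xi\,U+(1-\theta)V+\frac\varepsilon\tau(\tau^2A-M).\tag{8}$$

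The coefficients of $L$ and $S$ match directly. The last term of (8) is nonnegative by Lemma 1.

Let $\alpha=1-2\tau\varepsilon/\psi$. Since $\tau\varepsilon\le\theta\xi$, we have $0\le\alpha\le1$. Also $\psi(1+\alpha)=2\theta\xi$. Choose

$$q_1=\pi(w\mid\beta/\xi)^\alpha q_0^{1-\alpha},\qquad q_2=\kappa^{p/2}\Delta\,e^{-V/4}.$$

Then $\int q_1\,dw\le1$ by Hölder's inequality, and $q_2$ is the $\mathrm N_p(\mu/\kappa,\Sigma/\kappa)$ density. By (6) and (8),

$$\frac J{q_1^\psi q_2^{1-\theta}}\le\big(c_y\Delta\eta^{2\tau}\big)^\varepsilon\;\Big[2^{N\tau}h(\beta/\xi)^{1+2\tau}\Big]^\varepsilon\;\Big[\frac{h(\beta)}{h(\beta/\xi)}\Big]^\theta\;\kappa^{-p(1-\theta)/2}.$$

The second factor is at most $16^{N\varepsilon}$. For $x\ge0$,

$$\log(1+e^{-x})-\log(1+e^{-x/\xi})\le(1/\xi-1)xe^{-x}\le1/\xi-1.$$

Since $\theta(1/\xi-1)=(1+\tau)\varepsilon/\xi\le2\varepsilon/\tau$, the third factor is at most $e^{2N\varepsilon/\tau}$. The fourth is at most $e^{p\varepsilon/\tau}$, because

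$$(1-\theta)\log(1/\kappa)\le(1-\theta)(\xi/\tau-1)=(1+\tau)\varepsilon/\tau.$$

Hence (7) holds with $R=D_\tau^\varepsilon$. The constant $D_\tau$ is finite by (4), and it is at least one because $P1=1$.

Now suppose that $\tau=0$. Then $\rho=0$, so $S$ and $M$ vanish identically. We have $\xi=\theta$, $\psi=\theta^2$ and

$$Q_{\theta,\psi}=\theta^2U=\min_{\sigma\in\{-1,1\}^N}\sum_i\frac{(\theta-2\sigma_iw_iz_i^T\beta)^2}{2w_i}.\tag{9}$$

Each sum is a nonnegative quadratic function of $\beta$ with quadratic part $B$. It is therefore at least $B(\beta-\beta_\sigma,w)$, where $\beta_\sigma$ is its minimizer. It follows that $\int\Delta e^{-Q_{\theta,\psi}/8}d\beta\le2^{N+p/2}$. We may thus take

$$q_1=q_0,\qquad q_2=2^{-N-p/2}\Delta\exp\Big\{-\frac{Q_{\theta,\psi}}{8(1-\theta)}\Big\}.$$

Then $J/(q_1^\psi q_2^{1-\theta})\le C\eta^\psi\Delta^\varepsilon$, which is bounded by (4).

(b) Choose $\theta_1\in(\theta,1)$ with $\psi_1=\varphi_\rho(\theta_1)<\psi$. By (8) or (9), $Q_{\theta_1,\psi_1}\ge0$. Therefore

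$$Q_{\theta,\psi}=Q_{\theta_1,\psi_1}+2(\theta_1-\theta)(L-S)+(\psi-\psi_1)(A-M)\ge c(|\beta|+A).$$

The function $a^\psi e^{-cA}$ is bounded, so (4) and (6) give

$$J(\beta,w)\le Ce^{-c|\beta|-c|w|_1}.\tag{10}$$

We use (10) to decompose $J$ into rank-one kernels. For $j\ge1$, let

$$\mathcal A_j=\{w:j-1<|w|_1\le j\},\qquad\sigma_j^2=\frac1{2j(1+\|Z\|^2)}.$$

Write $\phi(\cdot\,;\mu,\Sigma)$ for the normal density. On $\mathcal A_j$ we have $\sigma_j^2I\preceq\Sigma/2$, and hence

$$\pi(\beta\mid w)=\int_{\mathbb R^p}\phi(\beta;t,\sigma_j^2I)\,\phi(t;\mu,\Sigma-\sigma_j^2I)\,dt,\qquad\phi(t;\mu,\Sigma-\sigma_j^2I)\le2^{p/2}\phi(t;\mu,\Sigma).$$

Thus $J(\beta,w)=\sum_j\int u_{j,t}(\beta)v_{j,t}(w)\,dt$, where

$$u_{j,t}(\beta)=\phi(\beta;t,\sigma_j^2I)\Big[\frac{\pi(t)}{\pi(\beta)}\Big]^\theta,\qquad v_{j,t}(w)=1_{\mathcal A_j}(w)\frac{\pi(w)^\psi}{\pi(t)^\theta}\phi(t;\mu,\Sigma-\sigma_j^2I).$$

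Here $\pi(t)$ is the posterior density at $t$.

The logarithm of the posterior density is Lipschitz, so

$$u_{j,t}(\beta)\le Cj^{p/2}e^{-|\beta-t|^2/2+C|\beta-t|}.$$

Its norm in $L^{1/(1-\theta)}(d\beta)$ is therefore at most $Cj^{p/2}$. Also $v_{j,t}\le2^{p/2}1_{\mathcal A_j}J(t,\cdot)$. By (10), its norm in $L^{1/\psi}(dw)$ is at most $Cj^Ne^{-c|t|-cj}$.

The product of these norms is integrable in $t$ and summable in $j$. Both spaces are separable, so the decomposition converges as a Bochner integral in the nuclear norm. $\square$

The last lemma, which is proved in the Appendix, describes the iterates of $T_\tau$.

**Lemma 3.** *Let $0<\tau<1$. For $0<\theta<1$,*

$$\frac{T_\tau(\theta)}{1-T_\tau(\theta)}\ge\tau\,\frac\theta{1-\theta}.$$

*There is also a constant $C_\tau\ge1$ such that $T_\tau^j(1/2)\le C_\tau\tau^j$ for all $j\ge0$.*

*Proof of Theorem 1.* We begin with the upper bounds. Let $0<\theta<1$ and $\tau\in[\rho,1)$. Put $\psi=\varphi_\tau(\theta)$ and $\theta'=T_\tau(\theta)$. By (3), $1-\psi=\varphi_\tau(1-\theta')$. Lemma 2(a) and duality show that $P^*:L_w^{1/\psi}\to L^{1/\theta'}$ is bounded, with norm at most $D_\tau^{\psi-\theta'}$ if $\tau>0$.

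Hence $K:L^{1/\theta}\to L^{1/\theta'}$ is bounded, with norm at most $D_\tau^{\theta-\theta'}$ if $\tau>0$. Iterating gives sufficiency in (a). Since the exponents telescope, it also gives (c) when $1/s=T_\tau^m(1/r)$. The remaining cases of (c) follow by Hölder interpolation with $\|K^m\|_{r\to r}=1$. For $r\in\{1,\infty\}$ these upper bounds are trivial.

Next suppose that $1/s>T_\rho^m(1/r)$. Then $r>1$, and we can choose $1/r<\theta_0<\theta<1$ with $T_\rho^m(\theta)<1/s$. By Lemma 2(b), $P$ is nuclear from $L^{1/\theta_0}$, which contains $L^r$, to $L_w^{1/\varphi_\rho(\theta)}$. The operator $K^{m-1}P^*$ is bounded from the latter space to $L^s$. This proves (b).

It remains to prove necessity in (a). We do this by following the chain along a ray on which $\rho$ is attained. Choose $\beta_*$ with $L(\beta_*)=1$ and $S(\beta_*)=\rho$, and put $\ell_i=|z_i^T\beta_*|$. For fixed $x,u>0$ and large $t$, let $\mathcal B_t(x)$ be the unit ball centered at $tx\beta_*$, and let

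$$\mathcal W_t(u)=\Big\{w:\ tu\ell_i+1\le\frac1{2w_i}\le tu\ell_i+2\ \text{ for all }i\Big\}.$$

Uniformly on $\mathcal B_t(x)\times\mathcal W_t(u)$,

$$A=tu+O(1),\quad B=\frac{tx^2}u+O(1),\quad L=tx+O(1),\quad S=\rho tx+O(1).$$

Indices with $\ell_i=0$ contribute only to the $O(1)$ terms. On the same set, $M\le\rho^2tu+O(1)$, $h\eta a\ge c$ and $\Delta\ge ct^{-p/2}$. The volume of $\mathcal W_t(u)$ is at least $ct^{-2N}$.

Restrict the integral defining $k$ to $\mathcal W_t(u)$ and apply Lemma 1. For $\beta\in\mathcal B_t(x)$ and $\beta'\in\mathcal B_t(x')$, this gives

$$k(\beta\mid\beta')\ge t^{-C}\exp\Big\{-t\,\frac{(u-x')^2+(x-\rho u)^2}{4u}\Big\}.\tag{11}$$

Lemma 1 also shows that the posterior probability of $\mathcal B_t(x)$ is within constant factors of $e^{-(1-\rho)tx/2}$.

Let $1<r<\infty$, $\theta_j=T_\rho^j(1/r)$ and $x_0=1$. Given $x_j$, put

$$\xi=\xi_\rho(\theta_j),\qquad\xi'=\xi_\rho(1-\theta_{j+1}),\qquad u=x_j/\xi,\qquad x_{j+1}=\xi'u.$$

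By (3),

$$\frac{(u-x_{j+1})^2+(x_j-\rho u)^2}{4u}=\frac u2(1+\rho^2-\rho\xi-\xi')=\frac{1-\rho}2(\theta_jx_j-\theta_{j+1}x_{j+1}).$$

Let $f_t$ be the indicator of $\mathcal B_t(x_0)$. Applying (11) $m$ times, we find that on $\mathcal B_t(x_m)$,

$$K^mf_t\ge t^{-C}\exp\Big\{-\frac{(1-\rho)t}2(\theta_0x_0-\theta_mx_m)\Big\}.$$

Consequently,

$$\frac{\|K^mf_t\|_s}{\|f_t\|_r}\ge t^{-C}\exp\Big\{\frac{(1-\rho)tx_m}2\Big(\theta_m-\frac1s\Big)\Big\}.$$

The right side diverges as $t\to\infty$ if $1/s<\theta_m$. This proves necessity for $1<r<\infty$.

Boundedness on $L^1$ implies boundedness on every $L^r$, so the case $r=1$ follows by letting $r\downarrow1$. For $r=\infty$ the condition in (a) always holds. $\square$

The idea of combining a gain of integrability with a spectral gap to obtain norm one goes back to Glimm (1968). To reach the exact rate $\gamma$, we use the fact that the constant in Theorem 1(c) does not depend on $m$.

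*Proof of Theorem 2.* The operator $K$ is positive and compact on $L^2$. Since $k>0$, its only fixed functions are constants, so $\lambda<1$. If $\lambda$ were zero, $P$ would vanish on $L_0^2$, and $\beta$ and $w$ would be independent. They are not, so $0<\gamma<1$.

Suppose that $\|K^m\|_{r\to s}=1$. For bounded $f\in L_0^2$, expand the inequality $\|1+tK^mf\|_s\le\|1+tf\|_r$ to second order at $t=0$. This gives

$$(s-1)\|K^mf\|_2^2\le(r-1)\|f\|_2^2,$$

and so $\lambda^{2m}\le(r-1)/(s-1)$. If $\rho>0$ and $m\ge1$, Theorem 1(a) and Lemma 3 also give $1/(s-1)\ge\rho^m/(r-1)$. The first implication follows.

For the second implication, put $C_0=D_\gamma C_\gamma/\gamma$. We first take $r=2$ and an even integer $s=2n$, and we suppose that

$$8eC_0s\gamma^m\le1.\tag{12}$$

For $2\le q\le s$, let $j$ be the least integer with $C_\gamma\gamma^jq\le1$. Then $1\le j\le m$ and $\gamma^{-j}\le C_\gamma q/\gamma$. Theorem 1(c) and Lemma 3, both with $\tau=\gamma$, give $\|K^j\|_{2\to q}\le D_\gamma^{1/2}$. Thus, for $f\in L_0^2$,

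$$\|K^mf\|_q\le D_\gamma^{1/2}\lambda^{m-j}\|f\|_2\le\sigma\sqrt q,\qquad\text{where }\sigma^2=C_0\gamma^m\|f\|_2^2.$$

Let $H$ and $H'$ be independent copies of $(K^mf)(\beta)$ with $\beta\sim\pi$. For $1\le i\le n$,

$$E(H-H')^{2i}\le(8i\sigma^2)^i,\qquad\binom{2n}{2i}\le\binom ni\frac{s^i}{i!}\le\binom ni\Big(\frac{es}i\Big)^i.$$

The odd moments of $H-H'$ vanish. By Jensen's inequality and (12), every real $b$ satisfies

$$E(b+H)^s\le E(b+H-H')^s\le(b^2+8es\sigma^2)^n\le(b^2+\|f\|_2^2)^n=\|b+f\|_2^s.$$

Hence $\|K^m\|_{2\to s}=1$. Rounding up to an even integer, we obtain the same conclusion for every real $s\ge2$ with $16eC_0s\gamma^m\le1$.

Choose $m_1$ with $32eC_0\gamma^{m_1}\le1$, and suppose that $\gamma^m\le(r-1)/(s-1)$. There are three cases.

If $2\le r\le s$, then $s/r\le(s-1)/(r-1)$, and so $\|K^{m+m_1}\|_{2\to2s/r}=1$. Jensen's inequality gives $|K^{m+m_1}f|^{r/2}\le K^{m+m_1}|f|^{r/2}$. Therefore $\|K^{m+m_1}\|_{r\to s}=1$.

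If $r\le s\le2$, the same conclusion follows by duality, which leaves $(r-1)/(s-1)$ unchanged.

If $r<2<s$, let $m'$ and $m''$ be the least integers with $\gamma^{m'}\le r-1$ and $\gamma^{m''}\le1/(s-1)$. Then $m'+m''\le m+2$, and we apply the first two cases with $L^2$ as the intermediate space.

Thus $m_0=2m_1+2$ works in every case. $\square$

## 4. Discussion

The proof of Choi and Román (2017) uses the orthogonality of the one-way design to compute $\Sigma(w)$. Here no formula for $\Sigma(w)$ is needed. The design enters the exponents only through $M\le\rho^2A$, and the decomposition (8) is tight along the ray through $\beta_*$. This is why a single number determines the whole range of boundedness. The bound in Theorem 1(c) has the same form as the one that Gross (1975) derived for continuous-time semigroups from a logarithmic Sobolev inequality with a defect term.

Several questions remain. On the curve $1/s=T_\rho^m(1/r)$ we have proved boundedness, but we have not decided nuclearity. The constants $D_\tau$ and $m_0$ have not been optimized, and we claim no uniformity in $N$ beyond that in Corollary 1. For a general design, we also have no criterion for deciding which of $\rho$ and $\lambda^2$ is larger.

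## Appendix A: Remaining proofs

*Proof of Lemma 3.* Put $\theta'=T_\tau(\theta)$, $\xi=\xi_\tau(\theta)$ and $\xi'=\xi_\tau(1-\theta')$. By (3), we have $\xi^2-\tau^2=1-\xi'^2$ and $1-\xi^2=\xi'^2-\tau^2$. Factoring these identities gives

$$\frac{\theta'}{1-\theta'}=\frac\theta{1-\theta}\cdot\frac{(\xi+\tau)(\xi'+\tau)}{(1+\xi)(1+\xi')}.$$

The last ratio is at least $\tau$ exactly when $\xi\xi'\ge\tau$. This holds because

$$\xi^2\xi'^2-\tau^2=(1-\xi^2)(\xi^2-\tau^2)\ge0.$$

Now let $\theta_j=T_\tau^j(1/2)$. By convexity, $\theta_{j+1}\le2T_\tau(1/2)\theta_j$, so $\sum_j\theta_j<\infty$. The map $T_\tau$ is smooth on $[0,1/2]$, with $T_\tau(0)=0$ and $T_\tau'(0)=\tau$. Hence $\theta_{j+1}\le\tau\theta_j(1+C\theta_j)$. The product $\prod_j(1+C\theta_j)$ converges, which proves the second claim. $\square$

*Proof of Corollary 1.* In the one-way model, $L=\sum_jn_j|\beta_j|$ and $S=\sum_jn_j(2\hat p_j-1)\beta_j$. This gives the formula for $\rho$.

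The groups evolve independently, so $K$ is the tensor product of the single-group operators. Hence $\lambda$ and $\gamma$ are the maxima of their single-group values. For $r\le s$, Minkowski's integral inequality shows that a tensor product of Markov operators with $\|\cdot\|_{r\to s}=1$ also has norm one. Only finitely many single-group data sets have size at most $\max_jn_j$, so we may take the largest of their constants $m_0$.

It remains to bound $\lambda$ for one group of size $n$. We use the standard principle that contraction of Lipschitz constants bounds the spectrum of a reversible chain (see Ollivier, 2009).

Let $V=\sum_iW_i$. The joint density of $(\beta^2,V)$ at $(u,v)$ is $e^{-uv/2}$ times a function of $u$ times a function of $v$. Each variable is therefore stochastically decreasing in the other. It follows that $K$ preserves the class of nondecreasing functions of $\beta^2$. Put

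$$\Psi(u)=E\big[(\beta^{(1)})^2\mid(\beta^{(0)})^2=u\big]=\frac{n^2\rho^2}4E_uV^{-2}+E_uV^{-1}.$$

Let $G(u)=\log\cosh(\sqrt u/2)$, so that $E_ue^{-tV}=e^{-n\{G(u+2t)-G(u)\}}$. The inverse $H$ of $G$ satisfies $H(\log\cosh x)=4x^2$. At the point $\log\cosh x$,

$$H'=8x\coth x\ge8,\qquad H''=8+\frac{8(1-x\coth x)}{\sinh^2x}\in[0,8].$$

Here $H''\ge0$ because $x\coth x$ is increasing.

Let $Y$ be exponential with rate $n$, and put $R=\{H(G(u)+Y)-u\}/2$. Then $\Pr(R>t)=E_ue^{-tV}$. Integrating this against $dt$ and $t\,dt$ gives $E_uV^{-1}=ER$ and $E_uV^{-2}=ER^2/2$. With $H'$ evaluated at $G(u)$,

$$0\le\partial_uR\le\frac{4Y}{H'}\le\frac Y2,\qquad R\le\frac{YH'}2+2Y^2,\qquad R\,\partial_uR\le2Y^2+Y^3.$$

Therefore

$$0\le\Psi'(u)\le\frac{n^2\rho^2}4\Big(\frac4{n^2}+\frac6{n^3}\Big)+\frac1{2n}=\rho^2+\frac{1+3\rho^2}{2n}=:\bar\lambda.$$

If $f$ is a 1-Lipschitz function of $u=\beta^2$, then $u\pm f$ are nondecreasing, and hence so are $\Psi\pm Kf$. Thus $Kf$ is a $\bar\lambda$-Lipschitz function of $u$. By iteration, the posterior standard deviation of $K^mf$ is at most $C\bar\lambda^m$.

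A mean-zero eigenfunction $f_\lambda$ for $\lambda$ is even, because it lies in the range of $K$. Lipschitz functions of $\beta^2$ are dense among the even functions in $L^2$, so we may choose $f$ with $\langle f,f_\lambda\rangle\ne0$. Then

$$\lambda^m|\langle f,f_\lambda\rangle|=|\langle K^mf,f_\lambda\rangle|\le C\bar\lambda^m$$

for all $m$. Hence $\lambda\le\bar\lambda$.

If the group is balanced, then $\bar\lambda=1/(2n)\le1/4$. Otherwise $n\rho$ and $n(1-\rho)/2$ are positive integers, so $1/n\le\min\{\rho,(1-\rho)/2\}$. Using the first bound for $\rho\le1/3$ and the second for $\rho\ge1/3$ gives

$$\frac{1+3\rho^2}{2n}\le\rho(1-\rho),$$

that is, $\bar\lambda\le\rho$. Taking maxima over the groups proves the claims about $\gamma$. $\square$

*Proof of Corollary 2.* We first prove the upper bound. The $\mathrm{PG}(1,\zeta)$ distribution is stochastically smaller than $\mathrm{PG}(1,0)$, which has all positive moments. By (4), $k$ is therefore bounded.

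Let $t\ge1$ and $|\beta|\le t$, and put $f=k(\cdot\mid\beta)/\pi$. Then $\|f\|_1=1$, and reversibility gives $\|f\|_\infty\le C/\pi(\beta)\le e^{Ct}$.

Let $j=\lceil\log t/\log(1/\rho)\rceil$ and $\theta=T_\rho^j(1/2)$. By Lemma 3, $\theta\le C_\rho/t$. Theorem 1(c) and duality give

$$\|K^jf\|_2\le D_\rho^{1/2}\|f\|_{1/(1-\theta)}\le D_\rho^{1/2}\|f\|_\infty^\theta\le C.$$

Thus $\chi_{j+1+i}(\beta)\le C\lambda^i$ for all $i\ge0$, as required.

For the lower bound, start the chain at $t\beta_*$. Replacing $t$ by $t/|\beta_*|$ affects only the $O(1)$ term. Put

$$s_m=ES(\beta^{(m)}),\qquad l_m=EL(\beta^{(m)}),\qquad\sigma_m=s_m/l_m,$$

so that $s_0=\rho t$ and $\sigma_0=\rho$.

If $W\sim\mathrm{PG}(1,\zeta)$, then $2\zeta^2EW=\zeta\tanh(\zeta/2)\le\zeta$. By (5) and the reciprocal moment of the inverse Gaussian law,

$$E\frac1{2W}\le(1+e^{-\zeta})(\zeta+2)\le\zeta+4.$$

It follows that

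$$E[B\mid\beta]\le L,\qquad E[A\mid\beta]\le L+4N,\qquad E[S\mid w]=M,\qquad E[B\mid w]=M+2p.$$

We now take expectations in $M\ge2\sigma_mS-\sigma_m^2B$, evaluated at $\beta^{(m)}$, and in $L\le\sqrt{AB}$, evaluated at $\beta^{(m+1)}$. This gives

$$s_{m+1}\ge\sigma_ms_m,\qquad l_{m+1}^2\le(l_m+4N)(s_{m+1}+2p).$$

By induction these quantities are positive, and they are finite because $M\le A$. Since $l_m\ge s_m$, we obtain

$$\sigma_{m+1}^2\ge\sigma_m^2\exp\{-4N/s_m-2p/s_{m+1}\}.$$

Suppose that $s_j\ge\rho^{j+1}t/2$ for all $j\le m$. Summing geometric series gives $\sigma_j\ge\rho\exp\{-C/(\rho^jt)\}$ for $j\le m$, and then

$$s_{m+1}\ge s_0\prod_{j\le m}\sigma_j\ge\rho^{m+2}t\exp\{-C/(\rho^mt)\}.$$

The constants do not depend on $m$ or $t$. By induction, $s_m\ge\rho^{m+1}t/2$ as long as $\rho^mt$ exceeds a fixed constant.

On the other hand, the Cauchy–Schwarz inequality gives $s_m\le\|S\|_2\{1+\chi_m(t\beta_*)\}$. Hence $\chi_m(t\beta_*)>\epsilon$ whenever $\rho^mt$ exceeds a constant that depends only on $\epsilon$ and the data. $\square$

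## References

Brown, A. and Khare, K. (2026). Hyper-V uniform ergodicity of Markov chains. arXiv:2608.12738.

Chakraborty, S. and Khare, K. (2019). Consistent estimation of the spectrum of trace class data augmentation algorithms. *Bernoulli*, **25** 3832–3863.

Chen, M.-H. and Shao, Q.-M. (2000). Propriety of posterior distribution for dichotomous quantal response models. *Proceedings of the American Mathematical Society*, **129** 293–302.

Choi, H. M. and Hobert, J. P. (2013). The Polya-Gamma Gibbs sampler for Bayesian logistic regression is uniformly ergodic. *Electronic Journal of Statistics*, **7** 2054–2064.

Choi, H. M. and Román, J. C. (2017). Analysis of Polya-Gamma Gibbs sampler for Bayesian logistic analysis of variance. *Electronic Journal of Statistics*, **11** 326–337.

Davis, B. and Hobert, J. P. (2021). Approximating the spectral gap of the Pólya-Gamma Gibbs sampler. arXiv:2104.13419.

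Glimm, J. (1968). Boson fields with nonlinear self-interaction in two dimensions. *Communications in Mathematical Physics*, **8** 12–25.

Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics*, **97** 1061–1083.

Hardy, G. H. and Wright, E. M. (1979). *An Introduction to the Theory of Numbers*, 5th ed. Oxford University Press.

Johndrow, J. E., Smith, A., Pillai, N. and Dunson, D. B. (2019). MCMC for imbalanced categorical data. *Journal of the American Statistical Association*, **114** 1394–1403.

Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to comparisons of estimators and augmentation schemes. *Biometrika*, **81** 27–40.

Munteanu, A., Schwiegelshohn, C., Sohler, C. and Woodruff, D. P. (2018). On coresets for logistic regression. *Advances in Neural Information Processing Systems*, **31**. arXiv:1805.08571.

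Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, **12** 211–227.

Okikiolu, G. O. (1970). On inequalities for integral operators. *Glasgow Mathematical Journal*, **11** 126–133.

Ollivier, Y. (2009). Ricci curvature of Markov chains on metric spaces. *Journal of Functional Analysis*, **256** 810–864.

Polson, N. G., Scott, J. G. and Windle, J. (2013). Bayesian inference for logistic models using Polya-Gamma latent variables. *Journal of the American Statistical Association*, **108** 1339–1349.

Wang, X. and Roy, V. (2018). Geometric ergodicity of Pólya-Gamma Gibbs sampler for Bayesian logistic regression with a flat prior. *Electronic Journal of Statistics*, **12** 3295–3311.
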